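\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{\LARGE \bf Rider-Protecting Dispatch with Advance Notice of Meal Ready Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restaurant data can shorten the time that delivery riders spend waiting for food. We ask how far this can go. In the Poisson queueing model of Weng and Yu, we let the restaurant announce each meal $w$ time units before it is ready, while the availability of riders remains unpredictable. We give a dispatch algorithm that keeps the mean extra delay of customers within any tolerance $T^*>0$, and whose mean rider waiting time is optimal up to an additive constant depending only on the rider capacity. For fixed capacity and $T^*\to0$, we determine the optimum in terms of $L=\ln(1/T^*)$. To leading order it falls linearly in $w$ up to an explicit critical notice and is flat afterwards. Beyond the transition it equals $aL+bL^{1/3}-\frac a2\ln L+O(1)$ with explicit $a,b>0$, and no restaurant data can do better. In this limit, long notice removes more than half of the waiting at every capacity. The classical base-stock rule with a release lead time is suboptimal by a factor that tends to two as capacity becomes tight.
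\end{abstract}

\section{INTRODUCTION}
\subsection{Background}
A delivery platform that sends riders early makes them wait at the restaurant. One that sends them late makes the food wait. Weng and Yu \cite{weng} model this conflict by a kitchen queue that feeds a two-sided queue of meals and riders. They minimize the mean waiting time of riders subject to a bound $T^*$ on the mean extra delay of orders. They show that a platform without restaurant data cannot make both quantities small, and that their policies can be improved when the restaurant discloses how many prepared meals it holds.

These findings raise a question: \emph{what is the most that a restaurant can do for riders by sharing data?} The most informative thing it could share is the time at which each future meal will be ready. Even then the platform does not know when riders will become available, so it must keep some of them in reserve. We determine how large this reserve must be when $T^*$ is small, how it should be managed, and how much notice is needed to obtain the full benefit.

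\subsection{Related work}
In meal delivery, predicted food processing times have been used to delay the assignment of drivers \cite{zhao}. In admission control, Spencer, Sudan and Xu \cite{spencer} showed that a sufficiently long lookahead window collapses the heavy-traffic delay. Their controller foresees both arrivals and services, whereas ours foresees only one side.

The closest work is in inventory theory. If waiting riders are read as stock and waiting meals as backorders, our model is the $M/M/1$ make-to-stock queue with a constant demand lead time. The standard rule for it is base stock with a release lead time, analyzed by Buzacott and Shanthikumar \cite{buzacott}. Karaesmen, Buzacott and Dallery \cite{kbd} studied the structure of optimal policies in discrete time and found this rule close to optimal in their experiments. The rule was then used to assess the value of advance information \cite{kld}. Wijngaard and Karaesmen \cite{wijngaard} proved that an order base-stock rule is optimal in a related capacitated model when the lead time is below a threshold. High-service asymptotics for base-stock rules appear in \cite{glasserman}, and imperfect forecasts are treated in \cite{toktay,gayon}. We know of no earlier asymptotic solution over all policies for long lead times. That is the range in which the standard rule turns out to lose a constant factor.

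We use three existing ideas. Charging each shortage to an earlier decision to leave capacity unused is the forced-backlog accounting of Levi, Roundy, Shmoys and Truong \cite{levi}. Cube-root corrections to the maximum of a random walk with a curved mean go back to Barbour \cite{barbour} and Daniels and Skyrme \cite{daniels}, and the Brownian functional behind them is studied in \cite{groeneboom,janson}. To compare the walk with Brownian motion we use the Az\'ema--Yor embedding \cite{azema}.

\subsection{Advance notice as restaurant data}
A restaurant with scheduled orders and predictable cooking times can announce meals some time ahead. We idealize this as exact notice of length $w$. The case $w=0$ is the full disclosure of prepared meals considered in \cite{weng}. The case $w=\infty$ is a benchmark. It gives a lower bound on rider waiting that holds whatever the platform learns about orders, cooking times or the state of the kitchen.

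\subsection{Contributions}
All results concern the Poisson model of Section~\ref{sec:model} with a fixed rider capacity $\Lambda>1$.
\begin{itemize}
\item \textbf{A nearly optimal algorithm for every notice.} A threshold on the risk of declining a rider is optimal among all policies up to an additive constant that is independent of $w$ and $T^*$ (Theorem~\ref{thm:algo}).
\item \textbf{The limit of restaurant data.} As $T^*\to0$, we locate a critical notice, find the minimum waiting time up to $O(1)$ on either side of it, and describe the transition (Theorem~\ref{thm:value}).
\item \textbf{The cost of the classical rule.} In the same limit, long notice saves more than half of the waiting at every capacity. The fraction saved by the classical rule tends to zero as $\Lambda\downarrow1$ (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Model setting}\label{sec:model}
This section recalls the model of \cite{weng} and adds advance notice to it.

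\subsection{Model of Meals and Riders}
Orders arrive at rate $1$ to a stationary $M/M/1$ kitchen with service rate $\mu>1$. Let $D(t)$ count the meals completed in $(0,t]$, and write $D(t,u]=D(u)-D(t)$. By Burke's theorem \cite{burke}, $D$ is a Poisson process of rate $1$.

The platform can dispatch riders at any rate up to $\Lambda>1$. We represent this by a Poisson process $R$ of \emph{offers}, of rate $\Lambda$ and independent of the kitchen. Each offer is accepted or declined on arrival, and an accepted rider reaches the restaurant at once. Let $A(t)$ and $I(t)$ count the accepted and declined offers. Put
\[
\delta=\Lambda-1,\quad S=R-D,\quad Y=A-D=S-I .
\]
Meals and riders leave in pairs. Thus $Y(t)^+$ riders and $Y(t)^-$ prepared meals are waiting at time $t$, and $Y(0)=0$. In the notation of \cite{weng}, $Y=-Q_2$.

\subsection{Advance Notice and Dispatch Process}
\subsubsection{\textbf{Advance notice}}
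For $w<\infty$, the information $\mathcal F_t$ of the platform consists of $R$ up to time $t$, $D$ up to time $t+w$, and an independent random seed. As in \cite{weng}, it does not include the kitchen queue. For $w=\infty$, the platform knows all of $D$ from the start. It may then also know any further data that, jointly with $D$, are independent of $R$.

\subsubsection{\textbf{Dispatch process}}
A \emph{policy} is any acceptance rule for which $A$ is adapted to $(\mathcal F_t)$. It may be randomized and may depend on the whole history. Accepting offers with probability $\lambda/\Lambda$ produces dispatch rate $\lambda$, so all policies of \cite{weng} are included.

\section{Dispatch Problem with Advance Notice and Analysis}
We first state the optimization problem. We then attach a risk to each declined offer and identify the two ways in which that risk arises.

\subsection{Problem Formulation}
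For a given policy, define
\begin{align*}
\bar T_r&=\limsup_{H\to\infty}\frac1H\,\E\int_0^H Y(t)^+dt,\\
\bar T_s&=\limsup_{H\to\infty}\frac1H\,\E\int_0^H Y(t)^-dt .
\end{align*}
In steady state, Little's law identifies $\bar T_r$ with the mean rider waiting time and $\frac1{\mu-1}+\bar T_s$ with the mean order waiting time. The problem of \cite{weng}, posed over all policies with notice $w$, is
\begin{equation}\label{eq:problem}
W(T^*,w)=\inf\{\bar T_r:\ \bar T_s\le T^*\}.
\end{equation}

Throughout, $L=\ln(1/T^*)$. The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line. ``Large $L$'' means larger than such a constant. Let $\theta$ be the positive root of
\begin{equation}\label{eq:theta}
\theta=\Lambda(1-e^{-\theta}),
\end{equation}
and set
\begin{equation}\label{eq:constants}
\begin{aligned}
q&=\Lambda-\theta, & \alpha&=\delta-\ln\Lambda,\\
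x_0&=\frac1{\theta(1-q)}, & x_c&=\frac{\theta-\ln\Lambda}{\theta\alpha}.
\end{aligned}
\end{equation}
The appendix checks that $0<q<1$ and
\begin{equation}\label{eq:order}
\max(\delta,2\ln\Lambda)<\theta<2\delta,\qquad \max(x_0,1/\delta)<x_c .
\end{equation}
For a two-sided standard Brownian motion $B$, let
\[
\mathfrak m=\E\max_{t\in\mathbb R}\big(B(t)-t^2/2\big)\approx0.996;
\]
see \cite{daniels,janson}. The solution of (\ref{eq:problem}) will be expressed through
\begin{align}
W_1&=\frac{L-\alpha w}{\ln\Lambda},\label{eq:W1}\\
W_2&=\frac L\theta+\frac{\mathfrak m\,(qL)^{1/3}}{1-q}-\frac{\ln L}{2\theta}.\label{eq:W2}
\end{align}

\subsection{Model Analysis}
The proofs of the lemmas in this section are in the appendix.

\subsubsection{\textbf{The Risk of Declining an Offer}}
For an integer $y$, define the \emph{risk}
\[
g_t(y)=\int_0^\infty\PP\big(y+S(t+s)-S(t)<0\mid\mathcal F_t\big)\,ds .
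\]
This is the expected time during which some meal waits, if $Y(t)=y$ and every later offer is accepted.

The risk can be computed from the announced ready times. The walk $-S$ reaches an integer $i$ with probability $\min(1,\Lambda^{-i})$, and it then spends expected total time $1/\delta$ there. Its expected time above an integer $z$ is therefore
\begin{equation}\label{eq:gamma}
\gamma(z)=\frac1\delta\sum_{i>z}\min(1,\Lambda^{-i})\le\frac{\Lambda^{-z}}{\delta^2},
\end{equation}
with equality for $z\ge0$. Let $R'$ be an independent copy of $R$, and let $\PP'$ and $\E'$ act on $R'$ only. Then
\begin{equation}\label{eq:risk}
\begin{aligned}
g_t(y)={}&\int_0^w\PP'\big(R'(s)<D(t,t+s]-y\big)\,ds\\
&+\E'\gamma\big(y-D(t,t+w]+R'(w)\big).
\end{aligned}
\end{equation}
The second term is absent when $w=\infty$.

\begin{lemma}\label{lem:account}
For any policy, let $\tau_1<\tau_2<\cdots$ be the times of the declined offers, and let $G(H)=\E\sum_{k:\tau_k\le H}g_{\tau_k}(Y(\tau_k))$. Then
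\[
\bar T_s\le\limsup_{H\to\infty}\frac{G(H)}H\le\frac{2\Lambda}\delta\,\bar T_s .
\]
\end{lemma}

\subsubsection{\textbf{Two Ways to Run Out of Riders}}
A shortage can occur at an announced meal or at one that has not yet been announced. We associate a reserve with each possibility.

The first reserve uses a lower envelope for the offers. For $x>1/\Lambda$, let
\begin{equation}\label{eq:phi}
\phi(x)=\max_{\vartheta>0}\frac{\Lambda x(1-e^{-\vartheta})-1}{\vartheta},
\end{equation}
and let $\vartheta(x)$ be the maximizer. The appendix shows that $\phi$ is smooth and convex, with
\begin{equation}\label{eq:phifacts}
\begin{gathered}
\phi(x)=\Lambda xe^{-\vartheta(x)},\quad \vartheta(x_0)=\theta,\quad \phi'(x_0)=1,\\
x_0-\phi(x_0)=\frac1\theta,\quad \kappa:=\phi''(x_0)=\frac{(1-q)^3}q .
\end{gathered}
\end{equation}
Put $\nu=\min(1/10,\theta/13,\delta/3)$. Fix $a_0>0$ so small that every $x$ with $|x-x_0|\le a_0$ satisfies
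\begin{equation}\label{eq:window}
\begin{gathered}
1/\Lambda<x<x_c,\qquad \vartheta(x)\ge\theta/2,\\
|\phi'(x)-1|\le\nu,\qquad \phi''(x)\ge\kappa/2 .
\end{gathered}
\end{equation}
For large $L$, set
\[
\ell=L-\tfrac12\ln L,\quad s_0=x_0\ell,\quad n=\lfloor a_0\ell\rfloor .
\]
Let $r(s)=\ell\phi(s/\ell)$ on $\mathcal J=[s_0-n,s_0+n]$. Extend $r$ to $[0,\infty)$ by its tangents at the endpoints of $\mathcal J$. For $s\in\mathcal J$, the event $R(s)<r(s)$ will be seen to have probability of order $T^*$.

With $Z_t(s)=D(t,t+s]-r(s)$, the two reserves are
\begin{align*}
U_t&=\max_{k\in\mathbb Z,\ |k|\le n}Z_t(s_0+k),\\
V_t&=D(t,t+w]+\frac{L-\delta w}{\ln\Lambda}.
\end{align*}
We set $V_t=-\infty$ if $w=\infty$, and we drop the subscript of $U$, $V$ and $Z$ when $t=0$. For finite $w$, we have $\E V=W_1$ and $\Var V=w$. The next lemma gives the corresponding facts for $U$.

\begin{lemma}\label{lem:mean}
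For large $L$, $|\E U-W_2|\le C$ and $\Var U\le CL$.
\end{lemma}

\subsubsection{\textbf{From Reserves to Risk}}
Define $x_1>x_c$ by $(1-\alpha x_1)/\ln\Lambda=1/(2\theta)$, and let
\[
\hat b_t=\begin{cases}
V_t,& w<(x_0+a_0)L,\\
\max(U_t,V_t),& (x_0+a_0)L\le w\le x_1L,\\
U_t,& w>x_1L .
\end{cases}
\]
We compare this with the \emph{buffer}
\begin{equation}\label{eq:buffer}
b_t=\min\{y\in\mathbb Z,\ y\ge0:\ g_t(y)\le T^*/\delta\},
\end{equation}
which is finite because $\E g_t(y)=\gamma(y)\to0$ as $y\to\infty$.

\begin{lemma}\label{lem:risk}
Let $\psi(j)=j\min(j,L^2)$. The following hold for large $L$ and all $w\in[0,\infty]$.
\begin{itemize}
\item[(a)] $g_t(y)\ge cT^*\psi\big((\hat b_t-y)^+\big)$ for every integer $y$.
\item[(b)] $\E b_0\le\E\max(U,V,0)+C$.
\end{itemize}
\end{lemma}

\section{Rider-protecting algorithm}
The first part of this section gives the algorithm and its guarantee. The second part evaluates the minimum waiting time as a function of the notice.

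\subsection{Algorithm and its Near Optimality}
In a stable system, offers are declined at rate $\delta$. Lemma~\ref{lem:account} therefore suggests allowing each declined offer a risk of $T^*/\delta$.

\begin{algorithm}[Risk-Threshold Dispatch]\label{algo}
The inputs are $T^*$, $\Lambda$ and $w$. When an offer arrives at time $t$:
\begin{itemize}
\item compute $b_t$ from the announced ready times, using (\ref{eq:risk}) and (\ref{eq:buffer});
\item accept the offer if $Y(t-)<b_t$, and decline it otherwise.
\end{itemize}
\end{algorithm}

For $w=0$, $b_t$ is the least $d\ge0$ with $\Lambda^{-d}/\delta\le T^*$. This is the buffer length chosen in \cite{weng}. For $w>0$, the buffer depends on the positions of the announced meals as well as their number.

\begin{theorem}\label{thm:algo}
For every $\Lambda>1$ there is a constant $C$ such that, for all $T^*>0$ and all $w\in[0,\infty]$, Algorithm~\ref{algo} satisfies
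\[
\bar T_s\le T^*\qquad\text{and}\qquad\bar T_r\le W(T^*,w)+C .
\]
\end{theorem}

We outline the argument here and give the full proof in the appendix. Under the algorithm, at most $b_t$ riders wait at time $t$, so Lemma~\ref{lem:risk}(b) bounds their waiting time. Under any feasible policy, Lemmas~\ref{lem:account} and \ref{lem:risk}(a) show that offers are seldom declined far below $\hat b_t$. Between declined offers, riders arrive faster than the target $D(t)+\hat b_t$ grows, so deficits are short-lived. Every feasible policy therefore keeps at least $\E\hat b_0-C$ riders waiting on average. The two bounds differ by a constant.

\subsection{Minimum Waiting Time as a Function of the Notice}
\begin{theorem}[Value of advance notice]\label{thm:value}
Fix $\Lambda>1$ and $\varepsilon>0$. As $T^*\to0$, uniformly in $w\in[0,\infty]$,
\begin{equation}\label{eq:first}
W(T^*,w)=\max\Big(\frac{L-\alpha w}{\ln\Lambda},\ \frac L\theta\Big)+O(\sqrt L).
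\end{equation}
More precisely, the following hold, with $O(1)$ terms that depend only on $\Lambda$ and $\varepsilon$.
\begin{itemize}
\item[(a)] If $w\le(x_c-\varepsilon)L$, then
\[
W(T^*,w)=\frac{L-\alpha w}{\ln\Lambda}+O(1).
\]
\item[(b)] If $(x_c+\varepsilon)L\le w\le\infty$, then
\[
W(T^*,w)=\frac L\theta+\frac{\mathfrak m(qL)^{1/3}}{1-q}-\frac{\ln L}{2\theta}+O(1).
\]
\item[(c)] If $w=x_cL+z\sqrt L$ with $z\in\mathbb R$ fixed, then
\[
\frac{W(T^*,w)-L/\theta}{\sqrt L}\to\E\Big(\sqrt{x_c-x_0}\,\mathcal N-\frac{\alpha z}{\ln\Lambda}\Big)^+,
\]
where $\mathcal N$ is a standard normal variable.
\end{itemize}
\end{theorem}

The proof is in the appendix.

\begin{remark}
The root $\theta$ is the decay rate of the $D/M/1$ queue length. To first order, long notice thus makes a Poisson kitchen look like one that completes meals at perfectly regular intervals. The cube-root term is the cost of irregularity that is known in advance. The likeliest shortage of riders takes about $x_0L$ time units to develop, and it can end at the worst cluster of meals in a range of order $L^{2/3}$.
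\end{remark}

\section{Roles of different stakeholders}
We now interpret the results for the customers, the restaurant and the platform.

For customers, Theorem~\ref{thm:value}(b) shows that the dilemma of \cite[Theorem~3]{weng} survives every form of restaurant disclosure. The bound proved there assumes no restaurant data and stays bounded as $T^*\to0$. In fact, whatever the restaurant shares, riders wait at least $W_2-C$ on average for small $T^*$, and this grows without bound.

For the restaurant, a finite notice is enough. Below the transition, the saving is $\alpha/\ln\Lambda$ per unit of notice, up to a bounded error. Once the notice exceeds $(x_c+\varepsilon)L$, all further data together save only $O(1)$.

For the platform, it matters how the notice is used. A \emph{fixed-lead rule} has an integer $d\ge0$ and a finite lead $h\in[0,w]$. It accepts an offer at time $t$ if and only if $A(t-)<D(t+h)+d$. In words, it requests one rider $h$ time units before each meal and keeps $d$ more in reserve. This is base stock with a release lead time \cite{buzacott,kbd,kld}. Let $W^{\rm FL}(T^*,w)$ be the infimum in (\ref{eq:problem}) over these rules.

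\begin{theorem}[Loss of fixed-lead rules]\label{thm:gap}
Fix $\Lambda>1$. Let $T^*\to0$ with $x_cL\le w\le\infty$. Then
\begin{align*}
\frac{W(T^*,w)}{W(T^*,0)}&\to\frac{\ln\Lambda}\theta<\frac12,\\
\frac{W^{\rm FL}(T^*,w)}{W(T^*,w)}&\to\frac\theta{\Lambda-1}\in(1,2).
\end{align*}
As $\Lambda\downarrow1$, the two limits tend to $1/2$ and $2$.
\end{theorem}

The proof is in the appendix. A platform restricted to fixed-lead rules would find notice almost worthless when riders are scarce. For small $T^*$, that conclusion comes from the restriction, since the same notice can halve the waiting time.

\section{Numerical Case}
Table~\ref{tab} evaluates the constants for three capacities, including the value $\Lambda=1.5$ used in \cite{weng}. The savings are limits as $T^*\to0$, measured against the optimum without notice.

\begin{table}[h]
\centering
\caption{Constants in Theorems \ref{thm:value} and \ref{thm:gap}}\label{tab}
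\begin{tabular}{lrrr}
\toprule
Capacity $\Lambda$ & 1.1 & 1.5 & 2\\
\midrule
Coefficient of $L$, no notice & 10.49 & 2.47 & 1.44\\
Coefficient of $L$, best fixed lead & 10.00 & 2.00 & 1.00\\
Coefficient of $L$, optimal & 5.16 & 1.14 & 0.63\\
Coefficient of $L^{1/3}$ & 10.28 & 2.28 & 1.24\\
Critical notice $x_c$ & 108.3 & 5.67 & 1.84\\
Saving, best fixed lead & 5\% & 19\% & 31\%\\
Saving, optimal & 51\% & 54\% & 57\%\\
\bottomrule
\end{tabular}
\end{table}

The lower-order terms are not small at moderate tolerances. For $\Lambda=1.5$ and $T^*=0.01$, the first two terms of $W_2$ are about $5.3$ and $3.8$, and we have not evaluated the $O(1)$ term. The limiting savings should not be read as predictions at such tolerances.

\section{CONCLUSIONS}
We determined how much a restaurant can reduce rider waiting by sharing data, in the Poisson model with fixed capacity and impatient customers. A risk threshold is optimal up to an additive constant for every notice. The benefit of notice grows linearly and then stops at an explicit critical length. The waiting that remains has a three-term expansion, and fixed-lead rules miss even its leading term. Our error bounds are not uniform as $\Lambda\downarrow1$, so the heavy-traffic statements take $T^*\to0$ first. The joint limit and the effect of inaccurate announcements remain open.

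\begin{thebibliography}{99}
\bibitem{weng} W.~Weng and Y.~Yu, ``Labor-right protecting dispatch of meal delivery platforms,'' arXiv:2109.14156, 2021.
\bibitem{zhao} Y.~Zhao, F.~Papier, and C.-P.~Teo, ``Market thickness in online food delivery platforms: The impact of food processing times,'' \emph{Manufacturing \& Service Operations Management}, 2024, doi:10.1287/msom.2021.0354.
\bibitem{spencer} J.~Spencer, M.~Sudan, and K.~Xu, ``Queuing with future information,'' \emph{Annals of Applied Probability}, vol.~24, 2014.
\bibitem{buzacott} J.~A.~Buzacott and J.~G.~Shanthikumar, ``Safety stock versus safety time in MRP controlled production systems,'' \emph{Management Science}, vol.~40, 1994.
\bibitem{kbd} F.~Karaesmen, J.~A.~Buzacott, and Y.~Dallery, ``Integrating advance order information in make-to-stock production systems,'' \emph{IIE Transactions}, vol.~34, 2002.
\bibitem{kld} F.~Karaesmen, G.~Liberopoulos, and Y.~Dallery, ``The value of advance demand information in production/inventory systems,'' \emph{Annals of Operations Research}, vol.~126, 2004.
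\bibitem{wijngaard} J.~Wijngaard and F.~Karaesmen, ``Advance demand information and a restricted production capacity: On the optimality of order base-stock policies,'' \emph{OR Spectrum}, vol.~29, 2007.
\bibitem{glasserman} P.~Glasserman and Y.~Wang, ``Leadtime-inventory trade-offs in assemble-to-order systems,'' \emph{Operations Research}, vol.~46, 1998.
\bibitem{toktay} L.~B.~Toktay and L.~M.~Wein, ``Analysis of a forecasting-production-inventory system with stationary demand,'' \emph{Management Science}, vol.~47, 2001.
\bibitem{gayon} J.-P.~Gayon, S.~Benjaafar, and F.~de~V\'ericourt, ``Using imperfect advance demand information in production-inventory systems with multiple customer classes,'' \emph{Manufacturing \& Service Operations Management}, vol.~11, 2009.
\bibitem{levi} R.~Levi, R.~O.~Roundy, D.~B.~Shmoys, and V.~A.~Truong, ``Approximation algorithms for capacitated stochastic inventory control models,'' \emph{Operations Research}, vol.~56, 2008.
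\bibitem{barbour} A.~D.~Barbour, ``A note on the maximum size of a closed epidemic,'' \emph{Journal of the Royal Statistical Society B}, vol.~37, 1975.
\bibitem{daniels} H.~E.~Daniels and T.~H.~R.~Skyrme, ``The maximum of a random walk whose mean path has a maximum,'' \emph{Advances in Applied Probability}, vol.~17, 1985.
\bibitem{groeneboom} P.~Groeneboom, ``Brownian motion with a parabolic drift and Airy functions,'' \emph{Probability Theory and Related Fields}, vol.~81, 1989.
\bibitem{janson} S.~Janson, G.~Louchard, and A.~Martin-L\"of, ``The maximum of Brownian motion with parabolic drift,'' \emph{Electronic Journal of Probability}, vol.~15, 2010.
\bibitem{azema} J.~Az\'ema and M.~Yor, ``Une solution simple au probl\`eme de Skorokhod,'' \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{burke} P.~J.~Burke, ``The output of a queuing system,'' \emph{Operations Research}, vol.~4, 1956.
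\end{thebibliography}

\appendix
\subsection{The Constants and the Envelope}
\subsubsection{Proof of (\ref{eq:order})}
By (\ref{eq:theta}), $q=\Lambda e^{-\theta}=\theta/(e^\theta-1)\in(0,1)$. Hence $\theta>\delta$. Moreover,
\[
\Lambda=\frac\theta2+\frac\theta2\coth\frac\theta2=e^{\theta/2}\frac{\theta/2}{\sinh(\theta/2)} .
\]
This gives $1+\theta/2<\Lambda<e^{\theta/2}$, that is, $2\ln\Lambda<\theta<2\delta$.

Next, $\theta-\ln\Lambda=\ln(1/q)$ and $\alpha=\ln(1/q)-(1-q)$. So $x_0<x_c$ is equivalent to $q\ln(1/q)<1-q$, which holds for $q\in(0,1)$. Finally, the decreasing function $(1-\alpha x)/\ln\Lambda$ equals $1/\delta$ at $x=1/\delta$ and $1/\theta$ at $x=x_c$. Hence $1/\delta<x_c$.

\subsubsection{Proof of (\ref{eq:phifacts})}
The maximizer in (\ref{eq:phi}) is the unique root of
\[
\Lambda x\big(1-(1+\vartheta)e^{-\vartheta}\big)=1 .
\]
Substitution gives $\phi=\Lambda xe^{-\vartheta}$, and the envelope theorem gives $\phi'=\Lambda(1-e^{-\vartheta})/\vartheta$. Differentiating in $\vartheta$, we get $d\phi'/d\vartheta=-1/(x\vartheta^2)$ and $dx/d\vartheta=-\Lambda x^2\vartheta e^{-\vartheta}$. Thus $\phi''=e^\vartheta/(\Lambda x^3\vartheta^3)$. The value $\vartheta=\theta$ corresponds to $x=x_0$, and (\ref{eq:phifacts}) follows.

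\subsubsection{Tail bounds for the offers}
The tangent of $\phi$ at $x$ is the line in (\ref{eq:phi}) with $\vartheta=\vartheta(x)$. So for each $s\ge0$ there is a $\vartheta\in[\theta/2,C]$ with $\vartheta r(s)=\Lambda s(1-e^{-\vartheta})-\ell$. Note that $e^{-\ell}=T^*\sqrt L$. Chernoff's bound gives, for all $s,j\ge0$,
\begin{equation}\label{eq:chernoff}
\PP(R(s)\le r(s)-j)\le T^*\sqrt L\,e^{-\theta j/2}.
\end{equation}

For $s\in\mathcal J$, the number $r=r(s)=\Lambda se^{-\vartheta}$ lies in $[cL,CL]$, and
\[
\PP(R(s)=i)=e^{-\ell+\vartheta(i-r)}\,\PP(\Poi(r)=i).
\]
By Stirling's formula, the last factor is at most $CL^{-1/2}$. It is at least $cL^{-1/2}e^{-(i-r)^2/r}$ when $|i-r|\le r/2$. We sum the upper bound over $i\le r-j$, and apply the lower bound to the largest integer $i<r+j$. For $s\in\mathcal J$ and a small constant $c_0>0$, this yields
\begin{align}
\PP(R(s)\le r(s)-j)&\le CT^*e^{-\theta j/2},\quad j\ge0,\label{eq:tailup}\\
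\PP(R(s)<r(s)+j)&\ge cT^*e^{\theta j/4},\quad 0\le j\le c_0L.\label{eq:taillow}
\end{align}

\subsubsection{Times outside the grid}
Let $f(z)=r(s_0+z)-r(s_0)-z$ and $f_0(z)=\kappa z^2/(2\ell)$. The function $f$ is convex, $f(0)=f'(0)=0$, and $|f'|\le\nu$. For $|z|\le n$, (\ref{eq:window}) and Taylor's theorem give
\begin{equation}\label{eq:taylor}
f(z)\ge f_0(z)/2,\qquad|f(z)-f_0(z)|\le C|z|^3/\ell^2 .
\end{equation}
By convexity, $f(z)\ge2c_1|z|$ for $|z|\ge n$, where $c_1=\kappa a_0/16$. Define
\[
e_t=\sup_{z\ge-s_0}\big\{D(t+s_0+z)-D(t+s_0)-z-c_1|z|\big\}.
\]
This is a nonnegative stationary process that depends only on $D$. In each direction it is the supremum of a L\'evy process with drift $-c_1$ and bounded jumps, so $\E e_t^2\le C$. We have
\begin{equation}\label{eq:offgrid}
Z_t(s)\le\begin{cases}
Z_t(s_0+\lceil s-s_0\rceil)+2,& s\in\mathcal J,\\
Z_t(s_0)+e_t-c_1|s-s_0|,& s\notin\mathcal J .
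\end{cases}
\end{equation}
In particular, $\sup_{s\ge0}Z_t(s)\le U_t+e_t+2$.

\subsection{Proof of Lemma \ref{lem:account}}
\begin{proof}
Since $Y=S-I$,
\begin{equation}\label{eq:levels}
Y(u)^-=S(u)^-+\sum_{k:\,\tau_k\le u}\mathbf 1\{S(u)<k\}.
\end{equation}
For $u\ge\tau_k$, we have $S(u)-k=Y(\tau_k)+S(u)-S(\tau_k)$. We apply the strong Markov property at $\tau_k$ to the process $(R(t),D(t+w))$, or to $R$ alone if $w=\infty$. This gives
\[
G(H)=\E\int_0^\infty\sum_{k:\,\tau_k\le\min(u,H)}\mathbf 1\{S(u)<k\}\,du .
\]
As $\E\int_0^\infty S(u)^-du<\infty$, the first inequality follows from (\ref{eq:levels}).

For the second, let $H'=2\Lambda H/\delta$. For $u\le H'$, the integrand is at most $Y(u)^-$. For $u>H'$, it is at most
\[
(R(H)-S(u))^+=(D(u)-R(H,u])^+ .
\]
Here $\Lambda(u-H)\ge(1+\delta/2)u$, so Chernoff's bound shows that the mean is at most $Ce^{-cu}$. Hence $G(H)\le\E\int_0^{H'}Y(u)^-du+C$.
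\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}
Let $X_k=D(s_0+k)-D(s_0)-k$ for $|k|\le n$, and extend it to a two-sided random walk on $\mathbb Z$. Then
\[
U=Z(s_0)+M,\qquad M=\max_{|k|\le n}(X_k-f(k))\ge0 .
\]
The variable $Z(s_0)$ has mean $\ell/\theta$ and variance $s_0$. Since $\ell^{1/3}=L^{1/3}+o(1)$, it suffices to prove
\begin{equation}\label{eq:M}
\E M=\mathfrak m(\ell/\kappa)^{1/3}+O(1),\qquad\E M^2\le C\ell^{2/3}.
\end{equation}

\subsubsection{Embedding}
We construct a two-sided Brownian motion $B$ and nondecreasing times $(\sigma_k)_{k\in\mathbb Z}$, with $\sigma_0=0$, such that
\begin{equation}\label{eq:embed}
B(\sigma_k)=X_k,\quad B(t)\le X_k+2\ \text{ on }[\sigma_{k-1},\sigma_k].
\end{equation}

A step to the right has the law of $\xi=\Poi(1)-1$. For integers $i\ge-1$, let $\Psi(i)=\E[\xi\mid\xi\ge i]$. The identity $\E[\xi;\xi\ge i]=(i+1)\PP(\xi=i)$ gives $\Psi(i)\le i+1$. Start at $\Psi(-1)=0$. From $\Psi(i)$, run the motion until it hits $i$ or $\Psi(i+1)$. Stop in the first case and continue in the second. By the martingale property, stage $i$ stops with probability $\PP(\xi=i\mid\xi\ge i)$. The final value therefore has the law of $\xi$. The path stays between $-1$ and that value plus $2$.

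A step to the left has the law of $-\xi\le1$. We embed it by a stopping time for which the stopped motion is uniformly integrable. Such a time exists for every centered law \cite{azema}. The stopped motion is a conditional expectation of $-\xi$, so it never exceeds $1$.

Concatenating independent steps in both directions gives (\ref{eq:embed}). On each side the durations are i.i.d.\ with mean $\E\xi^2=1$. All their moments are finite, by the Burkholder--Davis--Gundy and Doob inequalities.

\subsubsection{Comparison of the maxima}
Put $N=\ell^{2/3}$ and
\[
\Theta=\sup_{k\in\mathbb Z}\frac{|X_k|+|\sigma_k-k|}{N+|k|},\qquad\zeta=1+\sqrt N\,\Theta .
\]
Fix $p\ge2$. By the Doob and Rosenthal inequalities, the maximum of the numerator over $|k|\le2^iN$ has $L^p$ norm $O((2^iN)^{1/2})$. Summing over dyadic blocks shows that $\E\zeta^p$ is bounded uniformly in $L$. Let
\[
K=C_0N\zeta=C_0(N+\ell\Theta),
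\]
where $C_0$ is a sufficiently large constant.

An index $k$ attaining $M$ satisfies $f_0(k)/2\le X_k\le\Theta(N+|k|)$. Hence $|k|\le K$ and $M\le C\sqrt N\zeta^2$. This proves the second part of (\ref{eq:M}).

Let $M_B=\max_t(B(t)-f_0(t))$. By Brownian scaling, $\E M_B=\mathfrak m(\ell/\kappa)^{1/3}$ and $\E M_B^2\le C\ell^{2/3}$. Consider the event
\[
\mathcal E=\{\Theta\le\min(1/8,\,a_0/(2C_0))\}.
\]
On $\mathcal E$ we have $K\le n$ for large $L$. Also $\PP(\mathcal E^c)\le C\ell^{-2}$, so $\E[M+M_B;\mathcal E^c]\le C$ by the Cauchy--Schwarz inequality.

We now work on $\mathcal E$. Every $t\in[\sigma_{k-1},\sigma_k]$ satisfies
\begin{equation}\label{eq:clock}
|t-k|\le1+\Theta(N+|k|+1).
\end{equation}
Suppose that such a $t$ attains $M_B$. If $|k|\ge N$, then (\ref{eq:clock}) gives $|t|\ge|k|/2$, and so
\[
f_0(k)/4\le f_0(t)\le B(t)\le2+2\Theta|k| .
\]
Thus this index also satisfies $|k|\le K$.

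For any $|k|\le K$ and $t\in[\sigma_{k-1},\sigma_k]$, (\ref{eq:taylor}) and (\ref{eq:clock}) give
\[
|f_0(t)-f(k)|\le C\Big(\frac{K(1+\Theta K)}\ell+\frac{K^3}{\ell^2}\Big)\le C\zeta^3 .
\]
We apply this with (\ref{eq:embed}) at the maximizer of $M$, taking $t=\sigma_k$, and then at the maximizer of $M_B$. The result is $|M-M_B|\le2+C\zeta^3$ on $\mathcal E$. Taking expectations proves (\ref{eq:M}). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:risk}}
Write $Z_k=Z(s_0+k)$. We first show that few grid points come close to the maximum $U$.

\begin{lemma}\label{lem:local}
The sum $\Sigma=\sum_{|k|\le n}e^{-\theta(U-Z_k)/2}$ satisfies $\E\Sigma\le C$.
\end{lemma}
\begin{proof}
For an integer $j\ge1$, let $p_k^+(j)$ be the probability that $Z_i-Z_k\le j$ for all $i$ with $k<i\le n$. Let $\pi_k^+$ be the probability that all these differences are negative. An empty condition has probability one. Define $p_k^-(j)$ and $\pi_k^-$ in the same way for $-n\le i<k$. The two sides are independent, and at most one index is a strict maximum. Therefore
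\[
\PP(U-Z_k\le j)=p_k^+(j)p_k^-(j),\qquad\sum_{|k|\le n}\pi_k^+\pi_k^-\le1 .
\]

We claim that $\pi_k^\pm\ge ce^{-3\nu j}p_k^\pm(j)$. Moving away from $k$, the steps of $Z$ differ by at most $\nu$ from i.i.d.\ variables $\xi_1,\xi_2,\dots$ with law $\pm(\Poi(1)-1)$. Let $m=\lceil j/\nu\rceil+1$, and consider the event
\[
\mathcal A=\{\xi_1+\dots+\xi_i\le-2\nu i\ \text{ for all }i\le m\}.
\]
If the inequality holds for $i=m$, then some cyclic shift of the $m$ steps satisfies it for every $i$. Since $\nu\le1/10$, the Poisson rate function at $1\pm2\nu$ is at most $2.5\nu^2$. Cram\'er's theorem now gives
\[
\PP(\mathcal A)\ge\tfrac1m\PP(\xi_1+\dots+\xi_m\le-2\nu m)\ge ce^{-3\nu j}.
\]

On $\mathcal A$, the walk $Z$ stays strictly below $Z_k$ for $m$ steps and ends more than $j$ below it, unless it leaves the grid earlier. Hence $\pi_k^\pm\ge\PP(\mathcal A)\,p_{k\pm m}^\pm(j)$. Moreover, $p_{k\pm m}^\pm(j)\ge p_k^\pm(j)$. Indeed, the shifted walk has fewer constraints, and its drifts are no larger because $r$ is convex. This proves the claim.

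It follows that $\sum_k\PP(U-Z_k\le j)\le Ce^{6\nu j}$. As $6\nu<\theta/2$,
\[
\E\Sigma\le C\sum_{j\ge1}e^{-\theta(j-1)/2}e^{6\nu j}\le C .
\]
\end{proof}

\subsubsection{Proof of part (a)}
The bound is pathwise, so we may take $t=0$. It suffices to treat separately each reserve that enters $\hat b_0$. Let $j\ge0$ be that reserve minus $y$. We first show that, after decreasing $c_0$ if necessary,
\begin{equation}\label{eq:growth}
g_0(y)\ge cT^*e^{cj}\qquad\text{for }j\le c_0L .
\end{equation}

If the reserve is $U$, it is attained at some $s^*\in\mathcal J$ with $s^*\le w$, and $D(s^*)-y=r(s^*)+j$. With probability $e^{-\Lambda}$, no offer arrives in $(s^*,s^*+1]$. Hence
\[
g_0(y)\ge e^{-\Lambda}\,\PP'(R'(s^*)<r(s^*)+j),
\]
and (\ref{eq:taillow}) gives (\ref{eq:growth}).

If the reserve is $V$, put $s^*=w$. Here $w\le x_1L$, so $W_1\ge L/(2\theta)$. Let $z=y-D(w)=W_1-w-j$. By (\ref{eq:gamma}) and (\ref{eq:risk}),
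\begin{align*}
g_0(y)&\ge\delta^{-2}\,\E'\big[\Lambda^{-z-R'(w)};\ R'(w)\ge-z\big]\\
&=\delta^{-2}T^*\Lambda^j\,\PP\big(\Poi(w)\ge w-W_1+j\big).
\end{align*}
For $j\le L/(4\theta)$ and large $L$, Chebyshev's inequality shows that the last probability is at least $1/2$. This gives (\ref{eq:growth}) again.

Inequality (\ref{eq:growth}) proves (a) for $j\le c_0L$. For $c_0L<j\le L^2$, monotonicity in $y$ gives $g_0(y)\ge cT^*e^{cL}\ge cT^*j^2$.

Finally, let $j>L^2$. For either reserve, $s^*\le\min(w,CL)$ and $D(s^*)-y\ge j/2$. By Markov's inequality, $\PP(R(s)<j/2)\ge1/2$ for $s\le j/(4\Lambda)$. Integrating over $s\in[s^*,j/(4\Lambda)]$ gives $g_0(y)\ge cj\ge cT^*L^2j$.

\subsubsection{Proof of part (b)}
Let $y\ge U+e_0+2$ be an integer, so that $y\ge Z(s)$ for all $s$. The first term of (\ref{eq:risk}) is at most
\[
\int_0^\infty\PP'\big(R'(s)\le r(s)-(y-Z(s))\big)\,ds .
\]
We use (\ref{eq:tailup}) on $\mathcal J$ and (\ref{eq:chernoff}) outside it. With (\ref{eq:offgrid}), this bounds the integral by
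\[
CT^*e^{-\theta(y-U-e_0)/2}\big(\Sigma+\sqrt L\,e^{-\theta c_1n/2}\big).
\]
The last bracket is at most $C\Sigma$, because $\Sigma\ge1$. By (\ref{eq:gamma}) and $\E\Lambda^{-R(w)}=e^{-\delta w}$, the second term of (\ref{eq:risk}) is at most $\delta^{-2}T^*\Lambda^{V-y}$. Choosing $y$ to make both terms at most $T^*/(2\delta)$ gives
\[
b_0\le\max(U,V,0)+e_0+\tfrac2\theta\ln\Sigma+C .
\]
Part (b) follows from Lemma~\ref{lem:local} and Jensen's inequality. \hfill$\blacksquare$

\subsection{Formal Proof of Theorem \ref{thm:algo}}
\subsubsection{Performance of the algorithm}
The algorithm declines an offer only when $Y\ge0$. Hence $I(H)\le\max_{t\le H}S(t)$. By time reversal, the mean of this maximum is at most $\delta H+\E\sup_{t\ge0}(-S(t))=\delta H+1/\delta$. Each declined offer has risk at most $T^*/\delta$. Lemma~\ref{lem:account} therefore gives $\bar T_s\le T^*$.

By (\ref{eq:risk}), $g_t(i-D(t))$ is nondecreasing in $t$ for each fixed integer $i$. So $D(t)+b_t$ is nondecreasing. An offer is accepted only if $A(t-)<D(t)+b_t$, and hence $A(t)\le D(t)+b_t$ at all times. Thus $Y(t)^+\le b_t$. Since $(b_t)$ is stationary,
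\begin{equation}\label{eq:upper}
W(T^*,w)\le\bar T_r\le\E b_0 .
\end{equation}

\subsubsection{Lower bound for every policy}
Let $L$ be large, and take any policy with $\bar T_s\le T^*$. We first bound the growth of the target $F(t)=D(t)+\hat b_t$.

Let $t\le u$, and let $U_u$ be attained at $s^*$. The slope of $r$ is at most $1+\nu$, so by (\ref{eq:offgrid}),
\begin{align*}
&D(u)+U_u\\
&\quad\le D(t)+Z_t(s^*+u-t)+(1+\nu)(u-t)\\
&\quad\le D(t)+U_t+e_t+2+(1+\nu)(u-t).
\end{align*}
Over the same interval, $D(\cdot)+V_\cdot$ increases by $D(t+w,u+w]$. Define
\begin{align*}
\Xi_u=\sup_{0\le t\le u}\Big\{&\max\big((1+\nu)(u-t),\,D(t+w,u+w]\big)\\
&+\nu(u-t)-R(t,u]\Big\},
\end{align*}
where the $D$ term is omitted if $w=\infty$. Since $1+2\nu<\Lambda$, this is the larger of two suprema of L\'evy processes with negative drift and bounded jumps. Thus $\Xi_u\ge0$ and $\E\Xi_u\le C$. In each of the three cases defining $\hat b$,
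\[
F(u)-F(t)-R(t,u]\le e_t+2-\nu(u-t)+\Xi_u .
\]

Set $\tau_0=0$ and
\[
J_k=(\hat b_{\tau_k}-Y(\tau_k))^++e_{\tau_k}+2 .
\]
For $u\in[\tau_k,\tau_{k+1})$, we have $A(u)=A(\tau_k)+R(\tau_k,u]$. Hence
\[
\hat b_u-Y(u)=F(u)-A(u)\le J_k-\nu(u-\tau_k)+\Xi_u .
\]
Since also $\hat b_u-Y(u)^+\le\hat b_u$, we obtain
\begin{align*}
\hat b_u-Y(u)^+\le{}&\min\big((J_k-\nu(u-\tau_k))^+,\,L^2\big)\\
&+\Xi_u+(\hat b_u-L^2)^+ .
\end{align*}
The integral of the first term over $u\ge\tau_k$ is at most $\psi(J_k)/\nu$. The last term has bounded mean, because $\hat b_0\le D(CL)+CL$. Therefore
\begin{equation}\label{eq:deficit}
\E\int_0^H(\hat b_u-Y(u)^+)\,du\le CH+\frac1\nu\,\E\!\!\sum_{k\ge0:\,\tau_k\le H}\!\!\psi(J_k).
\end{equation}

The term $k=0$ has a finite mean that does not depend on $H$. For $k\ge1$, we use $\psi(i+j)\le4\psi(i)+4j^2$ and Lemma~\ref{lem:risk}(a) to get
\[
\psi(J_k)\le\frac C{T^*}\,g_{\tau_k}(Y(\tau_k))+4(e_{\tau_k}+2)^2 .
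\]
The times $\tau_k$ are points of $R$, and $(e_t)$ is independent of $R$. So the second terms have total mean at most $4\Lambda H\,\E(e_0+2)^2\le CH$. The first terms have total mean $CG(H)/T^*$. By Lemma~\ref{lem:account}, this is at most $CH$ for all sufficiently large $H$. Dividing (\ref{eq:deficit}) by $H$ and letting $H\to\infty$ gives
\begin{equation}\label{eq:lower}
W(T^*,w)\ge\E\hat b_0-C .
\end{equation}

\subsubsection{Matching the bounds}
A random variable $\xi$ with mean $-m<0$ satisfies $\E\xi^+\le\Var(\xi)/(4m)$, because $(z-m)^+\le z^2/(4m)$. By Lemma~\ref{lem:mean}, this gives $\E U^-\le C$. For finite $w$, the same lemma gives $\Var(U-V)\le C(L+w)$ and
\[
\E(U-V)=\frac{\alpha(w-x_cL)}{\ln\Lambda}+O(L^{1/3}).
\]
Hence, for fixed $\varepsilon>0$ and $L\to\infty$, uniformly in $w$,
\begin{equation}\label{eq:dominate}
\begin{aligned}
\E(U-V)^+&=O(1)&&\text{if }w\le(x_c-\varepsilon)L,\\
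\E(V-U)^+&=O(1)&&\text{if }w\ge(x_c+\varepsilon)L.
\end{aligned}
\end{equation}
The second line is trivial for $w=\infty$. Since $x_0+a_0<x_c<x_1$, it follows that
\[
\E\hat b_0\le\E\max(U,V)\le\E\max(U,V,0)\le\E\hat b_0+C .
\]
We combine this with (\ref{eq:upper}), (\ref{eq:lower}) and Lemma~\ref{lem:risk}(b). For $L\ge L_0(\Lambda)$ and all $w$, we obtain $\E b_0\le W(T^*,w)+C$ and
\begin{equation}\label{eq:master}
\big|W(T^*,w)-\E\max(U,V)\big|\le C .
\end{equation}
This proves the theorem for $L\ge L_0$.

The buffer $b_0$ is nondecreasing in $L$. At $L=L_0$, its mean is at most $\E\hat b_0+C\le CL_0$, uniformly in $w$. So $\bar T_r\le C$ for $L<L_0$, which covers the remaining case. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:value}}
\begin{proof}
Parts (a) and (b) follow from (\ref{eq:master}), (\ref{eq:dominate}), $\E V=W_1$ and Lemma~\ref{lem:mean}.

For $w\le x_1L$, both $U$ and $V$ have variance $O(L)$. Hence $\E\max(U,V)=\max(\E U,\E V)+O(\sqrt L)$, which gives (\ref{eq:first}). For $w>x_1L$, (\ref{eq:first}) follows from (b).

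For (c), recall that $U=Z(s_0)+M$ with $M\ge0$ and $\E M=O(L^{1/3})$. Thus
\[
\E\max(U,V)=\frac L\theta+\E(V-Z(s_0))^++O(L^{1/3}).
\]
Since $x_c>x_0$, we have $w>s_0$ for all sufficiently large $L$. Then
\[
V-Z(s_0)=D(s_0,w]-(w-s_0)-\frac{\alpha z\sqrt L}{\ln\Lambda}+\frac{\ln L}{2\theta}.
\]
After division by $\sqrt L$, this is bounded in $L^2$ and converges in law to $\sqrt{x_c-x_0}\,\mathcal N-\alpha z/\ln\Lambda$. The means of the positive parts therefore converge, and (\ref{eq:master}) gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}
\begin{proof}
We first recall the performance of a fixed-lead rule \cite{buzacott}. The process $Q(t)=D(t+h)+d-A(t)$ is an $M/M/1$ queue with arrival rate $1$ and service rate $\Lambda$. In steady state, $\E(Q-i)^+=\Lambda^{-i}/\delta$ for integers $i\ge0$. After time $t$, no offer is declined until $A$ reaches $D(t+h)$. Hence
\[
Y(t+h)^-=\big(Q(t)-d-R(t,t+h]\big)^+ .
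\]
Together with $Y(t)=d+D(t,t+h]-Q(t)$, this gives
\[
\bar T_s=\frac{\Lambda^{-d}e^{-\delta h}}\delta,\qquad\bar T_r=d+h-\frac1\delta+\bar T_s .
\]

The rule is feasible exactly when $d\ln\Lambda+\delta h\ge L-\ln\delta$. As $\ln\Lambda<\delta$ and $d\ge0$, feasibility forces $d+h\ge L/\delta-C$. Conversely, the lead $h=L/\delta$ is allowed because $x_c>1/\delta$, and it is feasible with a bounded $d$. So $W^{\rm FL}(T^*,w)=L/\delta+O(1)$.

By (\ref{eq:first}), $W(T^*,w)\sim L/\theta$ and $W(T^*,0)\sim L/\ln\Lambda$. The two limits follow. Their bounds, and their behavior as $\Lambda\downarrow1$, follow from (\ref{eq:order}).
\end{proof}

\end{document}
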